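# BARRIER FUNCTIONS AND RATES OF UNIFORM CONVERGENCE IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

Key words and phrases: empirical process, ratio limit theorem, convex cone, logarithmic barrier, kernel smoother, bandwidth matrix, chaining.

## ABSTRACT

This paper bounds $|\sqrt{P_nf}-\sqrt{Pf}|$, for an empirical measure $P_n$, uniformly over functions $f=\rho(g)$. Here $g$ runs through a finite-dimensional convex cone of non-negative functions, and $\rho$ has bounded variation and values in $[0,1]$. If $\sqrt{\rho(u)}$ is a Lipschitz function of $\log u$, the dimension of the cone, which governs the Vapnik–Červonenkis bounds, can be replaced by the order of a logarithmic barrier for the cone.

For gaussian kernels on $\mathbb R^d$ with arbitrary centres and scalar bandwidths, the squared deviation under the worst $P$ is of exact order $n^{-1}\log n$, whatever the value of $d$. With arbitrary bandwidth matrices and $n\ge 2d$ it is of exact order $(d/n)\log(en/d)$. For every left-continuous kernel profile that decreases from 1 to 0, a modulus of continuity determines both worst cases to within one logarithmic factor.

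## SECTION 1: Introduction

Let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ from a distribution $P$. A kernel smoother on $\mathbb R^d$ is a rescaled integral $P_nf$, where
$$f(y)=\rho[(y-x)'V(y-x)].$$
The centre $x$ varies, and the matrix $V$ is usually picked after looking at the data. One therefore wants $P_nf/Pf$ to be near one simultaneously for all such $f$ whose expectation exceeds some small level $h$.

Pollard (1982) showed that this happens, for fixed $d$ and bounded decreasing $\rho$, when $nh/\log n\to\infty$. His argument counts parameters. Quadratic polynomials form a vector space of dimension about $d^2/2$, so the graphs of the kernels form a Vapnik–Červonenkis (VC) class of about that degree. When the constants are tracked, such arguments ask for $nh\gg d^2\log n$, or for $nh\gg d\log n$ if $V$ must be a multiple of the identity.

How much of that price is real? We study
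$$\Delta_n(\mathcal F)=\sup_{\mathcal F}\left|\sqrt{P_nf}-\sqrt{Pf}\right|$$
when $d$ may grow with $n$ and nothing is assumed about $P$. The ratios are near one above any level $h\gg\Delta_n^2$.

For kernels with a Lipschitz square root, in the sense made precise below, the parameter count can be replaced by a quantity from convex optimization, the order of a barrier function. This order is 2 for scalar bandwidths in any dimension, and $d+1$ for bandwidth matrices. Both values give the right rate. Rougher kernels pay a price between the order and the parameter count, which we identify up to a logarithm. Three examples describe the consequences. Only the random error of a smoother is treated, not its bias.

## SECTION 2: Statement of the results

Throughout, $c$ and $C$ denote positive universal constants whose values may change. Let $\Theta$ be a non-empty open convex cone in $\mathbb R^N$ whose closure $\bar\Theta$ contains no line. For each $y$ in the sample space, let $g(y,\theta)$ be linear in $\theta$ and strictly positive on $\Theta$. Assume that $g$ is measurable in $y$.

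**1 Definition:** A *barrier of order* $\nu$ for $g$ is a continuously differentiable function $\Phi$ on $\Theta$, tending to infinity at every boundary point, such that

(i) $\Phi(t\theta)=\Phi(\theta)-\nu\log t$ for all $t>0$;

(ii) $\Phi(\theta)+\log g(y,\theta)$ is convex in $\theta$ for every $y$.

Restriction to a ray shows that $\nu\ge1$. The logarithmically homogeneous self-concordant barriers of Nesterov and Nemirovskii (1994) all qualify, because their Dikin ellipsoids lie inside the cone. Their condition on third derivatives is not needed here. Lemma 10 will show that a barrier of order $N$ always exists. The interest lies in cones with barriers of much smaller order.

Let $\rho(y,u)$, for $u\ge0$, be jointly measurable with values in $[0,1]$. Suppose that each $\rho(y,\cdot)$ is continuous at zero and has total variation at most $B$, where $B\ge1$. Measure the smoothness of $\rho$ by
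$$\omega(\gamma)=\sup\left\{\left|\sqrt{\rho(y,u)}-\sqrt{\rho(y,v)}\right| : u,v>0,\ |\log(u/v)|\le\gamma,\ y\text{ arbitrary}\right\}.$$
Notice that $\omega\le1$ and $\omega(2\gamma)\le2\omega(\gamma)$.

**2 Theorem:** Let $\rho$ be as above, and let $\mathcal F$ be a countable class of functions $f_\theta(y)=\rho(y,g(y,\theta))$ with $\theta\in\bar\Theta$. Put $m=\min(N,n)$. Suppose $g$ has a barrier of order $\nu\le m$, and define
$$D=\nu+m\,\omega\big(\sqrt{\nu/m}\big)^2.$$
Then, for every $P$ and every $t\ge0$,
$$(3)\qquad \mathbb P\left\{\Delta_n(\mathcal F)^2>C\,\frac Dn\left(\log\frac{eBn}{\nu}+t\right)\right\}\le e^{-\nu t}.$$
In particular, if $\omega(\gamma)\le L\gamma$ for all $\gamma$, then $D\le(1+L^2)\nu$, whatever the value of $N$.

Section 4 contains the proof. Almost-sure rates, in the form given by Pollard, follow at once.

**4 Corollary:** Allow everything in Theorem 2, including $P$ and the sample space, to change with $n$. Let $\sigma(f)\ge Pf$ be weights with infimum $h_n>0$. If $0<\alpha_n\le1$ and $D\log(eBn/\nu)=o(nh_n\alpha_n^2)$, then
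$$\sup_{\mathcal F}|P_nf-Pf|/\sigma(f)=o(\alpha_n)\qquad\text{almost surely.}$$

**Proof:** The supremum is at most $2\Delta_n/\sqrt{h_n}+\Delta_n^2/h_n$. For $t=2\log(en/\nu)$ the probability in (3) is at most $n^{-2}$. Apply the Borel–Cantelli lemma. □

Relative bounds with a VC dimension or an entropy exponent in the role of $D$ were developed by Pollard (1982), Li, Long and Srinivasan (2001), Giné and Koltchinskii (2006), and Portier (2026). The kernel results of Giné and Guillou (2002) and of Einmahl and Mason (2005) rest on the same entropy condition.

Dimension-free bounds are familiar when norms of both the parameter and the data are bounded; see Zhang (2002), Kakade, Sridharan and Tewari (2008), and, for matrices of bounded trace, Aaronson (2007). Theorem 2 bounds neither. Srebro, Sridharan and Tewari (2010) used the Lipschitz property of a square root to turn worst-case Rademacher bounds into relative bounds, at the cost of a factor $\log^3n$. For a gaussian kernel with one fixed bandwidth, a dimension-free relative bound can be extracted from the lemma of Rudelson (1999).

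For kernel smoothers, $D$ is the right quantity. Call
$$\{\rho(|y-x|^2/\sigma^2):x\in\mathbb R^d,\ \sigma>0\}$$
the *scalar class*. Here $d=\infty$, meaning a separable Hilbert space, is allowed. For finite $d$, call
$$\{\rho[(y-x)'V(y-x)]:x\in\mathbb R^d,\ V\text{ positive definite}\}$$
the *matrix class*.

**5 Theorem:** Let $\rho(u)$ be decreasing and left-continuous, with $\rho(0)=\rho(0+)=1$ and $\rho(\infty)=0$. Let $\mathcal F$ be the scalar class, with $r=1$, or the matrix class, with $r=d$. For $n\ge2r$ put
$$k=\min(d,n/r),\qquad \kappa=1+k\,\omega(k^{-1/2})^2.$$
Then
$$(6)\qquad c\,\frac rn\left(\kappa+\log\frac{en}r\right)\ \le\ \sup_P\big(\mathbb E\Delta_n(\mathcal F)\big)^2\ \le\ C\,\frac rn\,\kappa\log\frac{en}r.$$

The proof is in Section 5.

**7 Example:** The condition $\omega(\gamma)\le L\gamma$ holds for the gaussian profile $e^{-u/2}$, the Laplace profile $e^{-\sqrt u}$, the Student profiles $(1+u)^{-\beta}$, and the biweight profile $(1-u)_+^2$. Fix any one of them. Then $\kappa\le1+L^2$, and both sides of (6) have order $(r/n)\log(en/r)$.

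The criterion for ratio consistency is also exact. Let $d$ and $h\in(0,1]$ change with $n$. Then
$$\sup_{\mathcal F}\frac{|P_nf-Pf|}{\max(Pf,h)}\to0\qquad\text{almost surely}$$
for every sequence of distributions $P$ if and only if
$$\frac{nh}{r\log(e/h)}\to\infty.$$
Sufficiency follows from Corollary 4 and Lemma 10, because $\log(en/r)=\log(nh/r)+\log(e/h)$. When the condition fails, Lemma 19 supplies distributions for which even convergence in probability fails.

With scalar bandwidths, then, the criterion is the same in Hilbert space as on the line. With bandwidth matrices, the $d(d+1)/2$ free entries of $V$ cost only a factor $d$. □

**8 Example:** For $\rho(u)=(1-u)_+^\beta$ with $0<\beta<2$, the modulus $\omega(\gamma)$ has order $\gamma^{\beta/2}$ for $\gamma\le1$. For the uniform kernel, $\omega\equiv1$. When $n\ge2d^2$, the factor $r\kappa$ in (6) has the following orders.

| kernel | scalar class | matrix class |
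|---|---|---|
| uniform | $d$ | $d^2$ |
| Epanechnikov, $(1-u)_+$ | $d^{1/2}$ | $d^{3/2}$ |
| biweight or gaussian | $1$ | $d$ |

Counting parameters gives the first row for all of these kernels. By the lower bound in (6), none of the tabulated powers of $d$ can be reduced. □

**9 Example:** Theorem 2 also says something about sets. Fix $0<\gamma\le1$. For an ellipsoid $E$, write $E^\gamma$ for its dilation by the factor $1+\gamma$ about its centre. Let $\sqrt\rho$ rise from 0 to 1, linearly in $\log u$, as $u$ goes from 1 to $(1+\gamma)^2$. The corresponding $f$ vanishes on $E$ and equals one off $E^\gamma$.

Here $\nu=d+1$ and $L\le1/\gamma$. For $n>d$, with probability at least $1-n^{-2}$, every ellipsoid therefore satisfies
$$\sqrt{1-PE^\gamma}\le\sqrt{1-P_nE}+\frac C\gamma\sqrt{\frac dn\log\frac{en}d}.$$
For fixed $\gamma$ and $n/d\to\infty$, every ellipsoid that contains the sample will, after dilation, contain nearly all of $P$.

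Without dilation this can require order $d^2$ observations. The proof of Lemma 20, with $k=d\ge4$, exhibits $\lfloor d/2\rfloor^2$ points shattered by ellipsoids. If $P$ is uniform on them and $n$ is at most half their number, some ellipsoid contains the sample and misses half of $P$. □

## SECTION 3: Convexity results

We first construct the barriers, then use them to approximate members of the cone at finitely many points.

**10 Lemma:**

(i) Let $\Theta$ consist of the positive definite $(d+1)\times(d+1)$ matrices $M$, and let $g(y,M)=z'Mz$ with $z=(y,1)$. Then $-\log\det M$ is a barrier of order $d+1$.

(ii) Let $\Theta=\{(a,v,b):a>0,\ ab>|v|^2\}\subset\mathbb R^{d+2}$, and let $g=a|y|^2-2v'y+b$. Then $-\log(ab-|v|^2)$ is a barrier of order 2.

(iii) Every $g$ as in Section 2 has a barrier of order $N$.

**Proof:** In (i) and (ii) only the convexity needs checking. For (i), the second derivative of $\Phi+\log g$ in a direction $U$ is $\operatorname{tr}W^2-(v'Wv)^2$, where $W=M^{-1/2}UM^{-1/2}$ and $v$ is the unit vector along $M^{1/2}z$. This is non-negative. For (ii),
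$$(ab-|v|^2)/g=a-|ay-v|^2/g$$
is positive and concave in $(a,v,b)$, so its logarithm is concave.

For (iii), let $\Theta^*=\{a:a'\theta\ge0\text{ for all }\theta\in\Theta\}$, and put
$$\Phi(\theta)=\log\int_{\Theta^*}e^{-a'\theta}\,da.$$
This function is finite and smooth, and has the required homogeneity with $\nu=N$. Fix a non-zero $a_0\in\Theta^*$. A line parallel to $a_0$ meets $\Theta^*$ in a half-line or not at all. Integration along these half-lines gives
$$e^{\Phi(\theta)}=(a_0'\theta)^{-1}\int e^{-a'\theta}\mu(da)$$
for a non-zero measure $\mu$ carried by their endpoints. By Hölder's inequality, $\Phi+\log a_0'\theta$ is convex. In particular it is bounded below on bounded sets. Choosing $a_0$ to vanish at a given boundary point shows that $\Phi\to\infty$ there. □

The function in (iii) is the logarithm of the classical characteristic function of a cone. Güler (1996) discusses its use as a barrier.

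For the rest of this section, fix a barrier of order $\nu$ and points $y_1,\dots,y_n$, with $n\ge\nu$. Write $g_i(\theta)=g(y_i,\theta)$ and $\varphi(z)=z-1-\log z$. Call a linear function $s$ *coercive* if $s(\theta)/|\theta|$ has a positive lower bound on $\Theta$. Such functions exist because $\bar\Theta$ contains no line.

**11 Lemma:**

(i) If $s$ is linear and $\hat\theta$ minimizes $\Phi+s$ over a convex subset $K$ of $\Theta$, then for all $\theta\in K$ and all $i$,
$$(\Phi+s)(\theta)\ge(\Phi+s)(\hat\theta)+\varphi\big(g_i(\theta)/g_i(\hat\theta)\big).$$

(ii) $\Phi(\theta+\tau)\le\Phi(\theta)$ for $\theta\in\Theta$ and $\tau\in\bar\Theta$.

(iii) If $s$ is coercive, $\Phi+s$ has compact sublevel sets, and $s=\nu$ at any point where $\Phi+s$ attains its minimum over $\Theta$.

**Proof:** The tangent inequality for $\Phi+\log g_i$ at $\hat\theta$ reads
$$\Phi(\theta)-\Phi(\hat\theta)\ge\nabla\Phi(\hat\theta)'(\theta-\hat\theta)+\varphi\big(g_i(\theta)/g_i(\hat\theta)\big).$$
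Add $s(\theta-\hat\theta)$ to both sides and use first-order optimality to get (i).

The function $\Phi$ is itself convex, since $-\log g_i$ is. For $\tau\in\Theta$, the convex function $t\mapsto\Phi(\theta+t\tau)=\Phi(\tau+\theta/t)-\nu\log t$ tends to $-\infty$, so it is decreasing. Continuity extends (ii) to $\bar\Theta$.

Convexity and homogeneity give $\Phi(\theta)\ge\text{constant}-\nu\log|\theta|$. Thus $\Phi+s$ tends to infinity both at the boundary and as $|\theta|\to\infty$. Differentiation along the ray through a minimizer gives the last assertion. □

For each coercive $s$, fix a minimizer $\theta_s$ of $\Phi+s$. Write $\Psi(s)$ for the minimum, and put $R_s=\Phi+s-\Psi(s)\ge0$.

The next lemma finds a point of the cone that satisfies $n$ given upper bounds, and that is specified by at most $2\nu$ of them.

**12 Lemma:** Let $s_0$ be coercive, and let $b_1,\dots,b_n\in(0,\infty]$. There are non-negative integers $w_i$, with $w_i=0$ when $b_i=\infty$ and with $\sum w_i\le2\nu$, such that
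$$s=s_0+\sum_iw_i\,g_i/b_i$$
satisfies $g_i(\theta_s)\le b_i$ for every $i$.

**Proof:** Ignore the indices with $b_i=\infty$. Write $|w|=\sum w_i$, and choose $w$ to maximize $\Psi(s)-|w|\log2$. The maximum exists, because evaluating $\Phi+s$ at $\theta/(1+|w|)$, for a fixed $\theta$, gives $\Psi(s)\le\text{constant}+\nu\log(1+|w|)$.

Put $z_i=g_i(\theta_s)/b_i$. Lemma 11(i) shows that, whenever $1\pm z_i>0$,
$$\Psi(s\pm g_i/b_i)\ge\Psi(s)+\inf_{z>0}\{\varphi(z)\pm z_iz\}=\Psi(s)+\log(1\pm z_i).$$
Increasing $w_i$ by one cannot improve the criterion, so $z_i\le1$. When $w_i\ge1$, decreasing it by one cannot improve the criterion either, so $z_i\ge\frac12$. Hence
$$\nu=s(\theta_s)\ge\sum w_iz_i\ge|w|/2.\qquad\square$$

For $\Phi=-\log\det$, this is a relative of the core sets for enclosing ellipsoids of Kumar and Yildirim (2005), and of the exchange method for optimal designs analysed by Madan et al. (2019).

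We next approximate at every scale $\delta_j=2^{-j}$. All the scales draw on one budget of size $3\nu$.

**13 Lemma:** Fix a coercive $s$. For each $j\ge0$ there are weights $\pi_j$, of total mass at most one, on a finite set of sequences $(\tau_0,\dots,\tau_j)$ in $\Theta$, with the following property. For every $\tau$ with $R_s(\tau)\le3\nu$ there are $\tau_0,\tau_1,\dots$ such that
$$|\log g_i(\tau)-\log g_i(\tau_j)|\le\delta_j\qquad\text{for all }i,j,$$
and
$$\sum_{j\ge0}\delta_j^2\log\frac1{\pi_j(\tau_0,\dots,\tau_j)}\le96\,\nu\log\frac{en}\nu.$$

**Proof:** For every finite list of closed half-spaces whose intersection meets $\Theta$, fix a minimizer of $R_s$ over that intersection. The choice should not depend on the order of the list. For the empty list take $\theta_s$. We shall build an increasing list of half-spaces, all containing $\tau$.

Choose $j_0<0$ with $\delta_{j_0}\ge3\nu+1$. Since $\varphi(e^x)\ge|x|-1$, Lemma 11(i) shows that $\tau_{j_0}=\theta_s$ approximates $\tau$ to within $\delta_{j_0}$.

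At stage $j>j_0$ the candidates for the list are the $18n$ constraints
$$g_i(\theta)\ge g_i(\tau_{j-1})e^{a\delta_j/2},\qquad g_i(\theta)\le g_i(\tau_{j-1})e^{a\delta_j/2},\qquad a=-4,\dots,4.$$
Suppose the current minimizer $\hat\theta$ has $|\log g_i(\tau)-\log g_i(\hat\theta)|>\delta_j$ for some $i$. Because $\tau_{j-1}$ approximates $\tau$ to within $2\delta_j$, some candidate is satisfied by $\tau$ and violated by $\hat\theta$ by a factor of at least $e^{\delta_j/2}$. Add it to the list.

By Lemma 11(i) and the inequality $\varphi(e^x)\ge x^2/(2+|x|)$, the constrained minimum increases by at least $\min(\delta_j,\delta_j^2)/10$. That minimum never exceeds $R_s(\tau)\le3\nu$. The stage therefore ends after some number $t_j$ of additions, at a minimizer $\tau_j$ with the required accuracy, and
$$(14)\qquad\sum_{j>j_0}t_j\min(\delta_j,\delta_j^2)\le30\nu.$$

Put $p_j=(\nu/n)\min(1,1/\delta_j)$. Give a set of $t_j$ candidates at stage $j$ the weight $e^{-\lambda_j}$, where
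$$\lambda_j=t_j\log(1/p_j)+18np_j.$$
These weights sum to $(1+p_j)^{18n}e^{-18np_j}\le1$. The sets chosen up to stage $j$ determine $(\tau_0,\dots,\tau_j)$. Define $\pi_j$ by multiplying their weights, adding the products when different choices give the same sequence.

Since $\log(1/p_j)\le\max(1,\delta_j)\log(en/\nu)$, inequality (14) gives
$$\sum_{j>j_0}\min(1,\delta_j^2)\lambda_j\le30\nu\log(en/\nu)+42\nu\le72\nu\log(en/\nu).$$
Finally,
$$\sum_{j\ge0}\delta_j^2\sum_{j_0<a\le j}\lambda_a\le\frac43\sum_{a>j_0}\min(1,\delta_a^2)\lambda_a.\qquad\square$$

Coding a function by the corrections an algorithm makes to it is the method of Zhang (2002). Quantities that telescope across the scales of a chain appear in van Handel (2018).

From now on $\varepsilon_1,\dots,\varepsilon_n$ are independent symmetric signs. The last lemma is the strong convexity argument of Kakade, Sridharan and Tewari (2008), applied near a first approximation $\tau_0$.

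**15 Lemma:** Let $s$ be coercive and $\tau_0\in\Theta$. Suppose
$$K=\{\tau\in\Theta:R_s(\tau)\le3\nu,\ |\log g_i(\tau)-\log g_i(\tau_0)|\le1\text{ for all }i\}$$
is non-empty. If $\chi_i$ has Lipschitz constant $c_i$, then
$$\mathbb E\sup_K\sum_i\varepsilon_i\chi_i(\log g_i(\tau))\le19\Big(\nu\sum_ic_i^2\Big)^{1/2}.$$

**Proof:** The set $K$ is compact and convex. On it, the linear functions $x_i=g_i/g_i(\tau_0)$ take values in $[1/e,e]$, and $\chi_i(\log g_i)$ is an $ec_i$-Lipschitz function of $x_i$.

The contraction principle (Ledoux and Talagrand 1991, proof of Theorem 4.12) says that applying 1-Lipschitz maps to the coordinates $t_i$ does not increase $\mathbb E\sup_t\sum\varepsilon_it_i$. The expectation in question is therefore at most $e\,\mathbb E\sup_K\sum\varepsilon_ic_ix_i$.

For $\lambda>0$ put
$$U_j=\max_K\Big\{\sum_{i\le j}\varepsilon_ic_ix_i-\lambda R_s\Big\}.$$
Let $\hat\tau$, depending only on the first $j-1$ signs, attain $U_{j-1}$. It minimizes $\Phi$ plus a linear function over $K$. Lemma 11(i) and the bound $\varphi(z)\ge(z-1)^2/(2\max(z,1)^2)$ give
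$$U_j\le U_{j-1}+\varepsilon_jc_jx_j(\hat\tau)+\sup_u\Big\{c_j|u|-\frac{\lambda u^2}{2e^2}\Big\}.$$
The middle term has mean zero, and $U_0\le0$. Hence $\mathbb EU_n\le e^2\sum c_i^2/(2\lambda)$. Add $3\nu\lambda$, minimize over $\lambda$, and use $e^2\sqrt6<19$. □

## SECTION 4: Proof of Theorem 2

By monotone convergence we may assume that $\mathcal F$ is finite, indexed by a finite set $\Theta_0\subset\bar\Theta$. Put
$$\ell=\log(eBn/\nu),\qquad H=D(\ell+t).$$
The main task is an inequality for arbitrary fixed points $y_1,\dots,y_n$. With $T(f)=\sum_if(y_i)$, it asserts that
$$(16)\qquad\mathbb P\Big\{\sum_i\varepsilon_if(y_i)>C\big(\sqrt{H\,T(f)}+H\big)\text{ for some }f\in\mathcal F\Big\}\le2e^{-\nu t}.$$
There are five stages. Symmetrization deduces (3) from (16). Smoothing, anchoring, stratification and chaining then establish (16).

### SYMMETRIZATION

Let $P_n'$ come from an independent sample $\xi_1',\dots,\xi_n'$. For a fixed $f$ with $Pf>0$,
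$$\mathbb E\big(\sqrt{P_n'f}-\sqrt{Pf}\big)^2\le\operatorname{var}(P_n'f)/Pf\le1/n.$$
If $Pf=0$ the difference vanishes almost surely. In either case it is at most $\sqrt{2/n}$ in absolute value with probability at least $\frac12$. Apply this fact, conditionally on the first sample, to a function that attains $\Delta_n$. For every $a>0$,
$$\mathbb P\{\Delta_n>a+\sqrt{2/n}\}\le2\,\mathbb P\Big\{\max_{\mathcal F}\big|\sqrt{P_nf}-\sqrt{P_n'f}\big|>a\Big\}.$$

Write $S(f)=\sum[f(\xi_i)+f(\xi_i')]$ and $U(f)=\sum[f(\xi_i)-f(\xi_i')]$. Then, with $0/0=0$,
$$\sqrt n\,\big|\sqrt{P_nf}-\sqrt{P_n'f}\big|\le|U(f)|/\sqrt{S(f)}\le\sqrt{S(f)}.$$
Swap $\xi_i$ with $\xi_i'$ whenever $\varepsilon_i=-1$. This preserves the joint distribution, leaves $S$ unchanged, and attaches the sign $\varepsilon_i$ to the $i$th term of $U$.

Apply (16) conditionally to each sample, and to both $\varepsilon$ and $-\varepsilon$. Except with probability $8e^{-\nu t}$, we get $|U|\le C(\sqrt{HS}+H)$ for all $f$. Treating $S\ge H$ and $S<H$ separately, we get $|U|/\sqrt S\le C\sqrt H$.

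This proves (3) with $16e^{-\nu t}$ on the right. Replace $t$ by $t+3$ to remove the 16. The second sample and the random swaps are used here as in Pollard (1982).

### SMOOTHING

Put $\gamma=\sqrt{\nu/m}$ and $\omega=\omega(\gamma)$. In this section let $L=\max(1,\omega/\gamma)$, so that $\nu L^2\le D$. Write $\rho_i=\rho(y_i,\cdot)$.

Define $\tilde\rho_i$ as follows. At each point $x=a\gamma$, with $a$ an integer, let $\sqrt{\tilde\rho_i(e^x)}$ be the infimum of $\sqrt{\rho_i(e^{x'})}$ over $|x'-x|\le\gamma$. Between these points interpolate the square root linearly in $x$. Put $\tilde\rho_i(0)=\rho_i(0)$. The construction has three properties:

- $\tilde\rho_i$ is continuous on $[0,\infty)$, and $\sqrt{\tilde\rho_i(e^x)}$ is $L$-Lipschitz in $x$;
- $0\le\sqrt{\rho_i}-\sqrt{\tilde\rho_i}\le2\omega$;
- $\tilde\rho_i$ has variation at most $3B$, because its change across one grid interval is at most the variation of $\rho_i$ across three.

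The remainder $q_i=\rho_i-\tilde\rho_i$ thus has variation at most $4B$ and satisfies $0\le q_i\le4\omega\sqrt{\rho_i}$. Writing $Q_i(\theta)=q_i(g_i(\theta))$, we have
$$\sum_iQ_i(\theta)^2\le16\omega^2\,T(f_\theta).$$
We claim that, except with probability $e^{-\nu t}$,
$$(17)\qquad\sum_i\varepsilon_iQ_i(\theta)\le\nu+C\sqrt{H\,T(f_\theta)}\qquad\text{for all }\theta\in\Theta_0.$$
If $m=n$, this is the Cauchy–Schwarz inequality, since $n\omega^2\le D$.

If $m=N$, count parameters. For each $i$, cut $[0,\infty)$ into at most $1+4Bn/\nu$ intervals, possibly degenerate, on each of which $q_i$ oscillates by at most $\nu/n$. Group together those $\theta$ for which every $g_i(\theta)$ falls in the same interval. The groups are cut out by $p\le4Bn^2/\nu$ half-spaces in $\mathbb R^N$, so their number is at most
$$\sum_{a\le N}\binom pa\le\big(e(1+p/N)\big)^N\le e^{CN\ell}.$$
From each group choose a representative that minimizes $\sum Q_i^2$. Passing to the representative changes the sum in (17) by at most $\nu$. Apply the bound
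$$\mathbb P\Big\{\sum\varepsilon_iQ_i>\big(2z\sum Q_i^2\big)^{1/2}\Big\}\le e^{-z}$$
to every representative, with $z=CN\ell+\nu t$. Since $\nu\le N$ and $N\omega^2\le D$, this proves (17).

It remains to bound $\sum\varepsilon_i\tilde\rho_i(g_i(\theta))$. The dimension $N$ plays no further part.

### ANCHORING

We move each $\theta$ into a sublevel set $\{R_s\le3\nu\}$, using few different functions $s$. Choose a coercive $s_0$ small enough that $s_0\le1$ on $\Theta_0$.

For each $i$, cut $[0,\infty)$ at no more than $3Bn/\nu$ positive points, so that $\tilde\rho_i$ oscillates by at most $\nu/n$ on each resulting closed interval. Given $\theta\in\Theta_0$, let $b_i\in(0,\infty]$ be the right endpoint of an interval that contains $g_i(\theta)$. Call the function $s$ given by Lemma 12 the *anchor* of $\theta$.

An anchor is determined by a multiset of at most $2\nu$ pairs, each consisting of an index and one of its cut points. There are at most $3Bn^2/\nu$ such pairs. The number $A$ of possible anchors therefore satisfies
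$$\log A\le2\nu\log\big(e(1+3Bn^2/\nu^2)\big)\le C\nu\ell.$$

Put $\tau=\theta+\theta_s$, which lies in $\Theta$. By Lemma 11(ii),
$$R_s(\tau)\le s(\theta)\le1+\sum w_i\le3\nu.$$
To recover the original function from $\tau$, write $a_i=g_i(\theta_s)$ and define
$$\psi_i(x)=\tilde\rho_i\big(\max(e^x-a_i,\,a_i)\big)^{1/2}.$$
The function $\psi_i$ depends on $\theta$ only through its anchor. It is $2L$-Lipschitz, because $\log(e^x-a_i)$ has derivative at most 2 where $e^x\ge2a_i$.

Let $v_i=\psi_i(\log g_i(\tau))$. Since $a_i\le b_i$, the numbers $g_i(\theta)$ and $\max(g_i(\theta),a_i)$ lie in the same interval. Consequently
$$(18)\qquad\sum_i\big|v_i^2-\tilde\rho_i(g_i(\theta))\big|\le\nu.$$
It is enough to bound $\sum\varepsilon_iv_i^2$.

### STRATIFICATION

Let $\tau_0,\tau_1,\dots$ be the approximations to $\tau$ from Lemma 13. Call $(s,\tau_0,\dots,\tau_j)$ the *record of depth* $j$, and give it the length
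$$\Lambda_j=\log A+\log\big(1/\pi_j(\tau_0,\dots,\tau_j)\big).$$
The sum of $e^{-\Lambda_j}$ over all records of depth $j$ is at most one. For each $\theta$,
$$\sum_{j\ge0}\delta_j^2\Lambda_j\le C\nu\ell.$$

Put $\eta_j=2L\delta_j$. The record of depth $j$ determines $v_{ij}=\psi_i(\log g_i(\tau_j))$, and $|v_{ij}-v_i|\le\eta_j$. Let $J\ge0$ be the smallest integer with $n\delta_J^2\le\nu$. Then $J+1\le2\ell$.

For $j=0,\dots,J-1$ in turn, let $I_j$ consist of the indices not yet assigned for which $v_{ij}\ge2\eta_j$. Put all remaining indices into $I_J$. The record of depth $j$ determines $I_j$.

On every $I_j$ we have $v_i\le6\eta_j$. For $j=0$ this holds because $v_i\le1$, and otherwise because $v_{i,j-1}<2\eta_{j-1}$. For $j<J$ we also have $v_i\ge\eta_j$ on $I_j$. With $\mu_j=\eta_j^2|I_j|$, inequality (18) and the bound $\tilde\rho_i\le\rho_i$ give
$$\sum_{j=0}^J\mu_j\le\sum_iv_i^2+n\eta_J^2\le T(f_\theta)+5D.$$

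Stratifying sample points by the approximate size of a function is a device from work on restricted isometries (Bourgain 2014; Haviv and Regev 2017). The optimal bound for that problem, which Chen et al. (2026) attribute to Burstein et al., saves a logarithm of the kind saved in the next stage. No priority is claimed for that saving.

### CHAINING

Fix a record of depth $j\le J$ that arises from some $\theta\in\Theta_0$. It determines the set $K$ of Lemma 15, and hence the random variable
$$Z=\sup_{\tau\in K}\sum_{i\in I_j}\varepsilon_i\min\big(\psi_i(\log g_i(\tau)),\,6\eta_j\big)^2.$$
For every $\theta$ with this record, $\sum_{I_j}\varepsilon_iv_i^2\le Z$.

Each summand is a $24L\eta_j$-Lipschitz function of $\log g_i(\tau)$. Lemma 15 gives $\mathbb EZ\le CL\sqrt{\nu\mu_j}$.

Changing one sign changes $Z$ by at most $72\eta_j^2$. The bounded difference inequality (McDiarmid 1989) says that if changing the $i$th of several independent variables changes $Z$ by at most $c_i$, then $\mathbb P\{Z>\mathbb EZ+u\}\le\exp(-2u^2/\sum c_i^2)$. Here it yields
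$$\mathbb P\big\{Z>CL\sqrt{\nu\mu_j}+C\eta_j\sqrt{\mu_jz}\big\}\le e^{-z}.$$
Take $z=\Lambda_j+j+1+\nu t$. Summed over all records of all depths, these probabilities total at most $e^{-\nu t}$.

Outside the exceptional event, the Cauchy–Schwarz inequality gives, for every $\theta\in\Theta_0$,
$$\begin{aligned}
\sum_i\varepsilon_iv_i^2&\le CL\sum_{j=0}^J\sqrt{\mu_j}\,\Big(\sqrt\nu+\delta_j\sqrt{\Lambda_j+j+1+\nu t}\Big)\\
&\le CL\Big(\sum_{j=0}^J\mu_j\Big)^{1/2}\Big(\nu(J+1)+\sum_{j=0}^J\delta_j^2(\Lambda_j+j+1+\nu t)\Big)^{1/2}\\
&\le C\big(T(f_\theta)+5D\big)^{1/2}\big(L^2\nu(\ell+t)\big)^{1/2}\\
&\le C\big(\sqrt{H\,T(f_\theta)}+H\big).
\end{aligned}$$
Together with (17) and (18), this establishes (16) and completes the proof of Theorem 2. □

Pollard ended his paper by asking how much freedom there is in choosing the scales of a chain and the deviations allowed on its links. The scales above are the usual geometric ones, but the allowance on a link depends on the function, through both $\mu_j$ and $\Lambda_j$. Replacing each $\delta_j^2\Lambda_j$ by its upper bound $C\nu\ell$ would have cost a second logarithm.

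## SECTION 5: Proof of Theorem 5

Left continuity of $\rho$, with continuity at zero, makes each kernel a pointwise limit of kernels from a fixed countable subclass. To see this, enlarge the bandwidth slightly, then move the parameters by a much smaller amount into a countable dense set. The suprema are therefore suprema over countable classes.

For finite $d$, apply Theorem 2 with $B=1$ and the barriers of Lemma 10(i) and (ii). In both cases $r\le\nu\le2r$ and $N/\nu=(d+2)/2$. Thus $k/2\le m/\nu\le3k/2$, and $D\le12r\kappa$. Integration of (3) gives the upper bound in (6).

For $d=\infty$ it suffices to treat finitely many centres. If $\Pi$ projects onto their span, the map $y\mapsto(\Pi y,|y-\Pi y|)$ into a finite-dimensional space preserves all distances to the centres. Enlarge that space until its dimension exceeds $n$, and apply the finite-dimensional bound.

The lower bound comes from two constructions. For the first, put the atoms of $P$ in general position. On these atoms, the indicator of any set $G$ of $r$ atoms is a limit of members of $\mathcal F$. In the scalar case, centre the kernel at the atom and let $\sigma\to0$. In the matrix case, take $x\in G$ and $V=\lambda vv'+I/\lambda$, where $v$ is normal to the hyperplane through $G$, and let $\lambda\to\infty$.

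**19 Lemma:** For every $n$ and every $h\in(0,1]$ there is a uniform distribution $P$ on finitely many atoms for which, with probability at least $\frac12$, some set $G$ of $r$ atoms has $PG\le h$ and
$$P_nG-PG\ge c\,h\min\Big(1,\sqrt{\frac{r\log(e/h)}{nh}}\Big).$$

**Proof:** Let $M=\max(M_0,\lceil1/h\rceil)$, where $M_0$ is a large universal integer. Then $h/M_0\le1/M\le h$ and $\log M\ge\frac12\log(e/h)$.

If $n<rM$, use $2rM$ atoms, and let $G$ contain the first $\min(n,r)$ observations. Then $P_nG\ge1/M$ and $PG=1/(2M)$.

If $n\ge rM$, use $rM$ atoms, each of mass $p$, so that $np\ge1$. Slud (1977) proved that, for $p\le\frac14$ and integers $a$ with $np\le a\le n$,
$$\mathbb P\{\operatorname{Bin}(n,p)\ge a\}\ge\mathbb P\big\{N(0,1)\ge(a-np)/\sqrt{np(1-p)}\big\}.$$
Take $a=\lceil np+\frac12\sqrt{np\log M}\rceil$. For large $M_0$, we have $a\le n$, the normal deviate is at most $\sqrt{\log M}$, and the probability is at least $8/M$.

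The number of atoms observed at least $a$ times thus has mean at least $8r$. Its variance is at most its mean, because the corresponding events are pairwise negatively correlated (Mallows 1968). By Chebyshev's inequality there are at least $r$ such atoms with probability at least $\frac12$. Any $r$ of them form a set with $PG=1/M$ and
$$P_nG-PG\ge\tfrac12\sqrt{r\log M/(nM)}.\qquad\square$$

Take $h=(r/n)\log(en/r)$. Then $h\le1$ and $\log(e/h)\ge\frac12\log(en/r)$. Lemma 19 gives $PG\le h$ and $P_nG-PG\ge ch$, whence $\mathbb E\Delta_n\ge c\sqrt h$. This supplies the logarithmic term in (6). It also finishes the proof when $k<4$, since then $\kappa\le5$.

**20 Lemma:** If $k\ge4$, there is a $P$ for which $\mathbb E\Delta_n\ge c\,\omega(k^{-1/2})\sqrt{rk/n}$.

**Proof:** Choose $0<u<v$ with $\log(v/u)\le k^{-1/2}$ and
$$\sqrt{\rho(u)}-\sqrt{\rho(v)}\ge\tfrac12\omega(k^{-1/2}).$$
Write $u=w(1-\zeta)$ and $v=w(1+\zeta)$, so that $\zeta\le\frac12k^{-1/2}$. We find $q$ atoms, with $\max(2,rk/16)\le q\le n$, on which the quadratic forms take every pattern of the two values $u$ and $v$.

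In the scalar case, use orthonormal vectors $e_1,\dots,e_q$ with $q=\lfloor k\rfloor$. For $x=b\sum_j\pm e_j$,
$$|e_j-x|^2=1+qb^2\mp2b.$$
Choose $b$ so that $2b/(1+qb^2)=\zeta$, which is possible because $\zeta\le q^{-1/2}$. Then take $\sigma^2=(1+qb^2)/w$.

In the matrix case, take disjoint index sets $I$ and $I'$ of sizes $\lfloor d/2\rfloor$ and $\lfloor k/2\rfloor$. Use the atoms $e_i+e_j$ with $i\in I$ and $j\in I'$. Given signs $S_{ij}$, define unit vectors
$$z_i=\zeta\sum_{j\in I'}S_{ij}e_j+\big(1-|I'|\zeta^2\big)^{1/2}e_i\quad(i\in I),\qquad z_j=e_j\quad(j\notin I).$$
They are linearly independent. Let $V$ be $w/2$ times their Gram matrix, and let $x=0$. Then
$$(e_i+e_j)'V(e_i+e_j)=w(1+\zeta S_{ij}).$$

In either case let $P$ be uniform on the atoms. Choose $f$ equal to $\rho(u)$ where $P_n\{y\}>P\{y\}$, and equal to $\rho(v)$ on the other atoms. With $X=\frac12\sum_y|P_n\{y\}-P\{y\}|$,
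$$\sqrt{P_nf}-\sqrt{Pf}\ge\frac{(\rho(u)-\rho(v))X}{2\sqrt{\rho(u)}}\ge\tfrac14\,\omega(k^{-1/2})\,X.$$
A centred $\operatorname{Bin}(n,1/q)$ variable $Y$ has $\mathbb EY^2\ge n/(2q)\ge\frac12$, and hence $\mathbb EY^4\le5(\mathbb EY^2)^2$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/5)^{1/2}$. Therefore $\mathbb EX\ge c\sqrt{q/n}$. □

The larger of the two lower bounds gives the left side of (6), and the proof of Theorem 5 is complete.

Two questions remain open. When $\kappa$ and $\log(en/r)$ are both large, (6) leaves a gap between their sum and their product. What feature of $\rho$ decides between them? Also, when only functions with $Pf\ge h$ are considered, can $\log(en/\nu)$ be replaced by $\log(e/h)$ for every cone? That would not change the consistency criterion of Example 7, but it would sharpen the rate when $h$ decreases very slowly.
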